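\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Trend estimation under cumulant conditions of high order:\\
an exact minimax constant for seasonal regime models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

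\begin{abstract}
Time series errors are often specified only by the summability of their cumulants up to some order~$p$. We consider a trend that is a known function of $k\geq 2$ unknown sequences of regimes, one for each time scale. There are finitely many regimes, their frequencies are known, and each regime variable is observed at a bounded signal-to-noise ratio. For uncorrelated, not necessarily stationary errors with unit variance, we find the exact constant in the minimax squared error when first the sample size and then $p$ tend to infinity. It is the error given by the state evolution of approximate message passing, and it can exceed the Gaussian minimax constant by an arbitrarily large factor. The lower bound holds for all estimators and every fixed~$p$, even if the errors have exactly Gaussian moments up to order~$p$.

The method also gives an equivalence for arbitrary random signals with finite moments. Polynomials of bounded degree in the signal and in the data are asymptotically uncorrelated under Gaussian noise if and only if, for every~$p$, some noise with $p$ Gaussian moments makes the same true of all square integrable functions.
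\end{abstract}

\section{Introduction}
\label{S1}

This paper is about the accuracy with which the mean of a time series can be estimated when the errors are described only through their cumulants. Summability of cumulants is a classical assumption of weak dependence; see \citet{Bri81}. Under conditions of this type, nonlinear estimators have repeatedly been shown to perform as they do under Gaussian noise, for example by \citet{Neu96} and \citet{NvS97}. \citet{NL25} proved that cumulants up to order four suffice to estimate a trend of bounded variation at the Gaussian rate $n^{-2/3}$, up to a logarithm. For a related sparse sequence model they obtained a lower bound by giving the noise the same distribution as the signal. These results suggest that the Gaussian minimax risk is the right benchmark once enough cumulants are controlled. We develop the device of Neumann and Leucht into a general method, show that this suggestion is false, and determine the correct benchmark for a family of seasonal models.

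That benchmark is known from the study of computational complexity. For low-rank matrices and tensors in Gaussian noise, the error of approximate message passing (AMP) is described by the smallest fixed point of a recursion called state evolution. The Bayes risk may correspond to a better fixed point; see \citet{LKZ17}, \citet{LMLKZ17} and \citet{BMM17}. In that case AMP has been proved optimal within restricted classes of procedures. \citet{CMW20} did this for first order methods, and \citet{MW25} for polynomials of bounded degree in the rank-one matrix model. \citet{SW22} bounded the accuracy of polynomial estimators by cumulants of the prior; see \citet{FS26} for recent sharp thresholds. \citet{HKKLMT26} showed that a small low-degree likelihood ratio rules out certain further tests. The passage from approximately to exactly matching moments was studied on the discrete cube by \citet{AGM03} and \citet{OZ18}. We know of no earlier result that identifies the AMP error, where it exceeds the Gaussian Bayes risk, as a minimax risk over \emph{all} estimators.

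Section~\ref{S2} introduces the model, in which the trend is a known function of finitely-valued regimes with known frequencies, and the errors are uncorrelated with unit variance. Section~\ref{S3} treats an abstract problem with an arbitrary random signal having finite moments. There we bound, in both directions and free of the dimension, the maximal correlation under the worst noise with $p$ Gaussian moments in terms of the correlation achieved by polynomials under Gaussian noise. Section~\ref{S4} contains the main results. For every fixed $p$ no estimator has a smaller asymptotic maximal risk than the AMP error, and for large $p$ a polynomial estimator comes arbitrarily close to it. No computational restriction or conjecture is involved. Section~\ref{S5} gives an example with an arbitrarily large gap to the Gaussian minimax risk. The proofs are in Section~\ref{S6}, and Section~\ref{S7} supplies four lemmas.

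\section{Assumptions and an outline of the results}
\label{S2}

Fix an integer $k\geq 2$ and let $n=d^k$. We identify a time point $t\in\{1,\ldots,n\}$ with its digits $(i_1,\ldots,i_k)\in\{1,\ldots,d\}^k$. For $k=2$ these are the period and the season within the period. Larger $k$ describes nested seasonal cycles. We observe
\begin{equation}
\label{model}
Y_t\,=\,m_a(t)+\varepsilon_t,\qquad
m_a(t)\,=\,d^{-(k-1)/2}\,K\big(a^1_{i_1},\ldots,a^k_{i_k}\big),\qquad t=1,\ldots,n.
\end{equation}
Here $\cA$ is a fixed finite set of regimes, $K\colon\cA^k\to\R$ is an arbitrary fixed and known function, and the sequences $a^1,\ldots,a^k\in\cA^d$ are unknown. The variable $a^c_i$ acts on the $d^{k-1}$ time points with $i_c=i$, which we call the \emph{slice} $(c,i)$. The scaling in (\ref{model}) gives each slice a signal-to-noise ratio of order one. We assume the following.
\begin{itemize}
\item[{\bf (A1)}] The parameter $a=(a^1,\ldots,a^k)$ lies in the set $\Theta_d$ of all configurations in which $a^c$ has a prescribed vector $\pi_{c,d}$ of relative frequencies, $c=1,\ldots,k$. Moreover, $\pi_{c,d}\to\pi_c$ as $d\to\infty$.
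\item[{\bf (A2)}] For an integer $p\geq 2$ and a constant $C\geq 0$, the errors have finite moments of order $p$, and
\begin{itemize}
\item[(i)] they are uncorrelated, with $E\varepsilon_t=0$ and $\var(\varepsilon_t)=1$,
\item[(ii)] $\max_{t_1}\sum_{t_2,\ldots,t_r}|\cum(\varepsilon_{t_1},\ldots,\varepsilon_{t_r})|\leq C$ for $3\leq r\leq p$.
\end{itemize}
\end{itemize}
For $p\geq 4$, {\bf (A2)} implies the error assumption of \citet{NL25}. As in their paper, stationarity is not required. The case $C=0$ says that all mixed moments up to order $p$ equal those of independent standard normal variables.

We study the minimax risk
\begin{equation}
\label{risk}
R_d(p,C)\,=\,\inf_{\widehat m}\;\sup\Big\{\frac1d\sum_{t=1}^n E\big(\widehat m(t)-m_a(t)\big)^2\colon\ a\in\Theta_d,\ \varepsilon\text{ satisfies {\bf (A2)}}\Big\},
\end{equation}
where the infimum is over all measurable estimators. Multiplication by $d/n$ gives the usual mean squared error at the sample points. We shall show that, for every $C\geq0$,
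\begin{equation}
\label{main}
\lim_{p\to\infty}\,\liminf_{d\to\infty}R_d(p,C)\,=\,\lim_{p\to\infty}\,\limsup_{d\to\infty}R_d(p,C)\,=\,R^*,
\end{equation}
where $R^*$ is the state evolution constant defined in (\ref{Rstar}).

The least favourable noise has two parts. It is Gaussian in those directions that an iterative procedure would examine in its first $T$ rounds. For large $T$, the part of the signal outside these directions has small conditional cumulants. Many independent copies of that part can then be placed in the noise without changing the first $p$ moments, and no estimator can tell which copy is the signal. The next section isolates this last step.

\section{Arbitrary signals in noise with finitely many Gaussian moments}
\label{S3}

In this section $X$ is any random vector in $\R^n$ with finite moments of all orders, and $G\sim N(0,I_n)$ is independent of~$X$. For $\sigma>0$ and $p\geq2$, let $\cN_p(\sigma)$ be the class of random vectors whose mixed moments up to order $p$ are those of $\sigma G$.

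We write $|F|$ for the Euclidean norm of a tensor $F$ of order~$r$. For $S\subseteq\{1,\ldots,r\}$, let $\|F\|_S$ be the operator norm of $F$, arranged as a matrix whose rows are labelled by the indices in~$S$. Let $\|F\|$ be the maximum of $\|F\|_S$ over all nonempty proper subsets~$S$. The norms $\|\cdot\|_S$ are multiplicative under tensor products, and they equal $|\cdot|$ if $S$ or its complement is empty. If $F\in(\R^n)^{\otimes r}$ is symmetric and $r\geq2$, then
\begin{equation}
\label{schur}
n^{-1/2}\,|F|\,\leq\,\|F\|\,\leq\,\max_{t_1}\sum_{t_2,\ldots,t_r}|F(t_1,\ldots,t_r)|.
\end{equation}
The first inequality follows by taking $S=\{1\}$. The second holds because the right-hand side bounds all absolute row and column sums. With $\kappa_r(X)$ denoting the tensor of joint cumulants of order~$r$, put
\[
\tau_p(X)\,=\,\max_{2\leq r\leq p}\Big(\frac{\|\kappa_r(X)\|}{(r-1)!}\Big)^{1/r}.
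\]
Since $\tau_p(\sigma G)=\sigma$, this number measures the size that $X$ would have as a noise.

\begin{prop}
\label{P3.1}
For every $\sigma>0$ and $p\geq 2$ there is a noise $\varepsilon\in\cN_p(\sigma)$ such that
\[
\var\big(E[f\mid X+\varepsilon]\big)\,\leq\,\frac{18\,p^3\,\tau_p(X)^2}{\sigma^2}\,\var(f)
\]
for every square integrable random variable $f$ for which $(f,X)$ is independent of~$\varepsilon$.
\end{prop}

The noise consists of independent copies of $X$ and a correction term. Proposition~3.1 of \citet{NL25} uses one copy of a three-point prior and no correction. The bound for sums of copies is that of \citet{DKS01}.

It turns out that $\tau_p(X)/\sigma$ is small unless polynomials can learn something about $X$ under Gaussian noise. Define
\begin{align*}
\varrho_D&\,=\,\sup\big\{\corr\big(f(X),g(X+\sigma G)\big)^2\colon\ f,g\text{ polynomials of degree at most }D\big\},\\
\varrho_p^*&\,=\,\inf_{\varepsilon\in\cN_p(\sigma)}\ \sup\big\{\corr\big(f(X),g(X+\varepsilon)\big)^2\colon\ f,g\text{ square integrable}\big\},
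\end{align*}
where $\varepsilon$ is independent of $X$ and a correlation with a constant is zero. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{thm}
\label{T3.1}
Let $X$ have finite moments of all orders, and let $\sigma>0$, $D\geq1$, $p\geq2$.
\begin{itemize}
\item[(i)] $\varrho_D\,\geq\,\exp\big(-\sigma^2/\tau_{D+1}(X)^2\big)$.
\item[(ii)] $\displaystyle\varrho_{\lfloor p/2\rfloor}\,\leq\,\varrho_p^*\,\leq\,\frac{18\,p^3\,\tau_p(X)^2}{\sigma^2}\,\leq\,\frac{18\,p^3}{\log(1/\varrho_{p-1})}$.
\item[(iii)] Suppose that each coordinate of $X$ is a function of at most $k$ of finitely many independent variables $\xi_1,\xi_2,\ldots$, which are independent of the noise. Define $\varrho_D^{\rm loc}$ like $\varrho_D$, with $f(X)$ replaced by a square integrable function of at most $kD$ of the~$\xi_i$. Then
\[
2^{-kD}\exp\big(-\sigma^2/\tau_{D+1}(X)^2\big)\,\leq\,\varrho_D^{\rm loc}\,\leq\,\varrho^*_{2D}.
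\]
\end{itemize}
\end{thm}

None of these bounds involves~$n$. Hence, along any sequence of such signals and noise levels,
\begin{equation}
\label{equiv}
\varrho_D\to0\ \text{ for all }D
\quad\Longleftrightarrow\quad
\tau_p(X)/\sigma\to0\ \text{ for all }p
\quad\Longleftrightarrow\quad
\varrho_p^*\to0\ \text{ for all }p.
\end{equation}
In the situation of (iii) with fixed $k$, a fourth equivalent statement is that $\varrho_D^{\rm loc}\to0$ for all~$D$. The first statement in (\ref{equiv}) concerns polynomials only, while the last one concerns every procedure.

\section{Main results}
\label{S4}

\subsection{The state evolution constant}
\label{SS4.1}

Let $e_x$, $x\in\cA$, be the unit vectors of $\R^{\cA}$, and let $\Gamma\in\R^{\cA\times\cA}$ be positive semidefinite. Suppose that $\xi\sim\pi_c$ and that $y\sim N(\Gamma e_\xi,\Gamma)$ given~$\xi$. The vector $\varphi_c(y;\Gamma)$ of posterior probabilities has entries proportional to $\pi_c(x)\exp(y_x-\Gamma_{xx}/2)$. Put
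\[
\Psi_c(\Gamma)\,=\,E\big[\varphi_c(y;\Gamma)\,\varphi_c(y;\Gamma)^T\big].
\]
If $Z\sim N(\mu_\xi,I)$ and the vectors $\mu_x$ have Gram matrix $\Gamma$, then $(\langle\mu_x,Z\rangle)_{x\in\cA}$ is sufficient and is distributed as~$y$. Gram matrices add when independent observations are combined. By Jensen's inequality, $\Psi_c$ is therefore monotone in the positive semidefinite order. It is continuous by dominated convergence.

We regard $K$ as a vector in $(\R^{\cA})^{\otimes k}$, and write $K_c$ for the matrix with the same entries whose rows are labelled by the $c$th argument. For a $k$-tuple $Q=(Q_1,\ldots,Q_k)$ of matrices in $\R^{\cA\times\cA}$ let
\[
\Gamma_c(Q)\,=\,K_c\Big(\bigotimes_{c'\neq c}Q_{c'}\Big)K_c^T .
\]
The state evolution is the sequence of tuples $Q^{(s)}$ given by
\begin{equation}
\label{SE}
Q_c^{(0)}\,=\,\pi_c\pi_c^T,\qquad Q_c^{(s+1)}\,=\,\Psi_c\big(\Gamma_c(Q^{(s)})\big),\qquad c=1,\ldots,k.
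\end{equation}
We have $Q_c^{(0)}=\Psi_c(0)$, both maps in (\ref{SE}) are monotone, and $\Psi_c\preceq\Diag(\pi_c)$. So $Q_c^{(s)}$ increases to a limit $Q_c^{(\infty)}$. We define
\begin{equation}
\label{Rstar}
R^*\,=\,\Big\langle K,\Big(\bigotimes_{c}\Diag(\pi_c)-\bigotimes_{c}Q_c^{(\infty)}\Big)K\Big\rangle .
\end{equation}

\subsection{A lower bound for all estimators}
\label{SS4.2}

\begin{thm}
\label{T4.1}
In model (\ref{model}), assume {\bf (A1)}. Then, for every fixed $p\geq2$ and every $C\geq0$,
\[
\liminf_{d\to\infty}R_d(p,C)\,\geq\,R^*.
\]
\end{thm}

A polynomial estimator of degree $D$ has the same risk under every noise in $\cN_{2D}(1)$. Theorem~\ref{T4.1} with $C=0$ therefore also shows that, under Gaussian noise, no polynomial of bounded degree has asymptotic maximal risk below~$R^*$. This is the analogue, for any $k$ and $K$ and finitely many regimes, of the lower bound of \citet{MW25}.

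\subsection{A polynomial estimator of the trend}
\label{SS4.3}

Fix a number $T$ of rounds and polynomial maps $\phi_{c,s}\colon\R^{\cA}\to\R^{\cA}$, $0\leq s<T$. Let $\Lambda=I_1\times\cdots\times I_k$ be a box of time points and $i\in I_c$. We write $\Lambda-(c,i)$ for the box with the slice $(c,i)$ removed. Define $h^{\Lambda}_{c,i,0}=\pi_c$ and
\begin{equation}
\label{cavity}
y^{\Lambda}_{c,i,s}\,=\,d^{-(k-1)/2}\sum_{t\in\Lambda\colon i_c=i}Y_t\;K_c\bigotimes_{c'\neq c}h^{\Lambda-(c,i)}_{c',i_{c'},s},
\qquad h^{\Lambda}_{c,i,s+1}\,=\,\phi_{c,s}\big(y^{\Lambda}_{c,i,s}\big).
\end{equation}
This is the cavity form of message passing; compare \citet{CT21}. With $\Lambda$ the set of all time points, let
\begin{equation}
\label{estimator}
\widehat m(t)\,=\,d^{-(k-1)/2}\Big\langle K,\bigotimes_c h^{\Lambda}_{c,i_c,T}\Big\rangle .
\end{equation}
The degree of this polynomial in $Y$ is bounded independently of~$d$.

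\begin{thm}
\label{T4.2}
In model (\ref{model}), assume {\bf (A1)} and let $\delta>0$. There are $T$, polynomials $\phi_{c,s}$ and an integer $p$ such that, for every $C\geq0$, the estimator (\ref{estimator}) satisfies
\[
\limsup_{d\to\infty}\ \sup\Big\{\frac1d\,E|\widehat m-m_a|^2\colon\ a\in\Theta_d,\ \varepsilon\text{ satisfies {\bf (A2)}}\Big\}\,\leq\,R^*+\delta .
\]
\end{thm}

Since $R_d(p,C)$ is nonincreasing in $p$, Theorems~\ref{T4.1} and~\ref{T4.2} prove (\ref{main}).

\begin{rem}
The supremum in (\ref{risk}) is over pairs of a trend and an error distribution. The distribution constructed for Theorem~\ref{T4.1} depends on $d$, $p$ and $a$, and it need not be stationary or mixing. We do not determine the limit of $R_d(p,C)$ for a fixed $p$, and we make no claim for orders $p$ that grow with $d$ at a given rate.
\end{rem}

\section{An example}
\label{S5}

Consider three multiplicative cycles. Let $k=3$, $\cA=\{-1,1\}$ and $K(x_1,x_2,x_3)=\lambda x_1x_2x_3$ with $\lambda\geq1$, and let all $\pi_c$ have mean~$\mu$. For $\xi\sim\pi_c$ and an independent standard normal $g$, put $\psi(\gamma)=E\big[E[\xi\mid\sqrt\gamma\,\xi+g]^2\big]$. Then (\ref{SE}) and (\ref{Rstar}) reduce to
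\[
q_0=\mu^2,\qquad q_{s+1}=\psi(\lambda^2q_s^2),\qquad R^*=\lambda^2(1-q_\infty^3).
\]
The derivative of $\psi$ is the expected square of the posterior variance \citep{GWSV11}. Hence $\psi(\gamma)\leq\mu^2+\gamma$. For $\mu=1/(2\lambda)$, induction gives $q_s\leq2\mu^2$, and so
\[
R^*\,\geq\,\lambda^2-\tfrac18\lambda^{-4}.
\]
Under independent standard normal errors, the least squares estimator $\widetilde m$ over $\Theta_d$ satisfies $P(|\widetilde m-m_a|^2\geq u)\leq2^{3d}e^{-u/8}$ by a union bound. Its risk, normalized as in (\ref{risk}), is at most $24\log2+8/d$ for every~$\lambda$. Thus the minimax risk under {\bf (A2)} asymptotically exceeds the Gaussian one by a factor of order at least $\lambda^2$, however large the fixed order $p$ is.

\section{Proofs of the main results}
\label{S6}

\begin{proof}[Proof of Proposition~\ref{P3.1}]
Write $\tau=\tau_p(X)$. If $\tau=0$, then $X$ is constant and Gaussian noise will do. Otherwise put $\nu=1+\lfloor\sigma^2/(18p^3\tau^2)\rfloor$. Let $(f_1,X_1)=(f,X)$, and let $(f_i,X_i)$, $2\leq i\leq\nu$, be independent copies. Cumulants are additive, so $Z=X_2+\cdots+X_\nu$ satisfies
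\[
\tau_p(Z)^2\,\leq\,(\nu-1)\tau^2\,\leq\,\sigma^2/(18p^3).
\]
By Lemma~\ref{L7.1} there is an independent $W$ with $\varepsilon=Z+W\in\cN_p(\sigma)$. The observation $Y=X+\varepsilon=X_1+\cdots+X_\nu+W$ is symmetric in the $\nu$ pairs. Therefore
\[
E[f\mid Y]\,=\,E\big[(f_1+\cdots+f_\nu)/\nu\,\big|\,Y\big].
\]
The variance of this variable is at most $\var(f)/\nu$, and $1/\nu\leq18p^3\tau^2/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3.1}]
We may assume that $X$ is not constant. Let $\mathfrak m(u)=Ee^{\langle u,X\rangle}$, understood as a formal power series. The Appell tensors $P_l(x)$ are the symmetric tensors defined by
\begin{equation}
\label{appell}
e^{\langle u,x\rangle}/\mathfrak m(u)\,=\,\sum_{l\geq0}\langle P_l(x),u^{\otimes l}\rangle .
\end{equation}
See \citet{Ans04}; their norms also appear in recent work on Poincar\'e inequalities by \citet{BK26} and \citet{LZ26}. By (\ref{appell}), $P_0=1$, $P_l$ is a polynomial of degree $l$, and $EP_l(X)=0$ for $l\geq1$. For a symmetric tensor $F$ of order $l\geq1$ we have $\partial_i\langle F,P_l\rangle=\langle F(i,\cdot),P_{l-1}\rangle$. Put
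\begin{equation}
\label{defb}
\alpha_l\,=\,\max\big\{E\langle F,P_l(X)\rangle^2\colon\ F\text{ symmetric},\ |F|=1\big\},
\qquad b\,=\,\max_{1\leq l\leq D}\alpha_l^{1/(2l)} .
\end{equation}
Lemma~\ref{L7.2} shows that $b\geq\tau_{D+1}(X)>0$. Fix $l\in\{1,\ldots,D\}$ with $\alpha_l=b^{2l}$.

(i) For symmetric $F$ of order $l$, let $f_F=\langle F,P_l\rangle$ and $g_F=e^{-\sigma^2\Delta/2}f_F$, where $\Delta$ is the Laplacian. Then $g_F$ is a polynomial of degree at most $l$ with $Eg_F(x+\sigma G)=f_F(x)$. Its Hermite expansion gives
\[
Eg_F(x+\sigma G)^2\,=\,\sum_{j=0}^l\frac{\sigma^{2j}}{j!}\,|\nabla^jf_F(x)|^2 .
\]
The rule for derivatives gives $E|\nabla^jf_F(X)|^2\leq\alpha_{l-j}|F|^2\leq b^{2(l-j)}|F|^2$. Hence
\begin{equation}
\label{varg}
Eg_F(X+\sigma G)^2\,\leq\,\alpha_l\,|F|^2\,e^{\sigma^2/b^2}.
\end{equation}
Now let $F$ attain the maximum defining $\alpha_l$. The variance of $f_F(X)$ and its covariance with $g_F(X+\sigma G)$ both equal~$\alpha_l$. So $\varrho_D\geq e^{-\sigma^2/b^2}$, which implies (i).

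(ii) If $g$ has degree at most $p/2$, then $\corr(f(X),g(X+\varepsilon))$ is the same for all $\varepsilon\in\cN_p(\sigma)$. This gives the first inequality. The second follows from Proposition~\ref{P3.1} and the Cauchy--Schwarz inequality. The third is (i) with $D=p-1$.

(iii) The upper bound follows as in (ii), since replacing $f$ by $E[f\mid X]$ does not decrease the squared correlation. For the lower bound, keep the maximizer~$F$. The entry of $P_l(X)$ with index $\mathbf t=(t_1,\ldots,t_l)$ is a function of $X_{t_1},\ldots,X_{t_l}$. It thus depends only on the $\xi_i$ with $i$ in a set $V(\mathbf t)$ of size at most~$kD$. Let $F^S(\mathbf t)=F(\mathbf t)$ if $S\subseteq V(\mathbf t)$, and $F^S(\mathbf t)=0$ otherwise. These tensors are symmetric, and $\sum_S|F^S|^2\leq2^{kD}$.

Let $f_F(X)=\sum_{S\neq\emptyset}u_S$ be the Hoeffding decomposition with respect to the~$\xi_i$. Then $u_S$ is also the $S$-component of $f_{F^S}(X)$. Since $\sum_SEu_S^2=\alpha_l$, some $S$ satisfies $u_S\neq0$ and $Eu_S^2\geq2^{-kD}\alpha_l|F^S|^2$. This $S$ has at most $kD$ elements, and $\cov(u_S,g_{F^S}(X+\sigma G))=Eu_S^2$. The claim now follows from (\ref{varg}), applied to~$F^S$.
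\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4.1}]
It suffices to treat $C=0$. Let $a$ be uniformly distributed on~$\Theta_d$. We construct a noise whose conditional law given $a$ always belongs to $\cN_p(1)$, so that the resulting Bayes risk is a lower bound for $R_d(p,0)$. Let $A_c$ be the $d\times|\cA|$ matrix with rows $e_{a^c_i}^T$. Then
\[
m_a\,=\,d^{-(k-1)/2}(A_1\otimes\cdots\otimes A_k)K .
\]
Fix integers $T,N\geq1$.

\medskip\noindent
\emph{1) A sequence of experiments.}
We define $\sigma$-fields $\cF_0\subseteq\cdots\subseteq\cF_T$ and, for each $c$, successively finer partitions $\cP_{c,s}$ of $\{1,\ldots,d\}$. The \emph{counts} of a cell of $\cP_{c,s}$ are the numbers of its elements $i$ with $a_i^c=x$, for $x\in\cA$. The following property will hold for every~$s$.
\begin{itemize}
\item[($*$)] The partitions $\cP_{c,s}$ and their counts are $\cF_s$-measurable. Given $\cF_s$, the parameter $a$ is uniform on the set of configurations with these counts.
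\end{itemize}
We start with the trivial $\sigma$-field and the partitions with a single cell. Let $U_{c,s}$ be the orthogonal projection of $\R^d$ that averages over the cells of $\cP_{c,s}$, and put $U_{c,-1}=0$. Under ($*$), the matrices $A_1,\ldots,A_k$ are conditionally independent and $E[A_c\mid\cF_s]=U_{c,s}A_c$. Define
\[
\widehat Q_c^{(s)}\,=\,A_c^TU_{c,s}A_c/d,\qquad
V_{c,s}\,=\,U_{1,s}\otimes\cdots\otimes U_{c-1,s}\otimes I\otimes U_{c+1,s}\otimes\cdots\otimes U_{k,s}.
\]
In round $s=0,\ldots,T-1$ we draw new independent vectors $G_{c,s}\sim N(0,I_n)$ and reveal
\[
Z_{c,s}\,=\,(V_{c,s}-V_{c,s-1})(m_a+G_{c,s}),\qquad c=1,\ldots,k.
\]
Given $a$ and $\cF_s$, the slices $(c,i)$ of $Z_{c,s}$ are independent Gaussian vectors. Their common covariance is the projection $\Pi=\bigotimes_{c'\neq c}U_{c',s}-\bigotimes_{c'\neq c}U_{c',s-1}$. If $a_i^c=x$, the mean of slice $(c,i)$ is
\[
\mu_x\,=\,d^{-(k-1)/2}\,\Pi\Big(\bigotimes_{c'\neq c}A_{c'}\Big)K_c^Te_x .
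\]
These vectors are $\cF_s$-measurable, because the counts are. They satisfy $|\mu_x|\leq\max|K|$, and their Gram matrix is
\begin{equation}
\label{gram}
\Gamma_c(\widehat Q^{(s)})-\Gamma_c(\widehat Q^{(s-1)}).
\end{equation}

For each slice we independently draw the label $\ell_{c,i,s}$ of Lemma~\ref{L7.4}, with parameter~$N$. Let $w_{c,s}(\ell\mid x)$ be its distribution when $a^c_i=x$. We obtain $\cP_{c,s+1}$ by splitting the cells of $\cP_{c,s}$ according to the labels. Let $\cF_{s+1}$ be generated by $\cF_s$, the $Z_{c,s}$, the labels and the new counts. The labels are sufficient, so the likelihood of the slices and labels depends on $a$ only through $\prod_{c,i}w_{c,s}(\ell_{c,i,s}\mid a^c_i)$. This product is a function of the new counts. Hence ($*$) holds for $s+1$.

\medskip\noindent
\emph{2) These experiments follow the state evolution.}
We claim that, for all $s\leq T$ and $\delta>0$,
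\begin{equation}
\label{track}
\lim_{N\to\infty}\limsup_{d\to\infty}\,P\big(|\widehat Q_c^{(s)}-Q_c^{(s)}|>\delta\big)\,=\,0 .
\end{equation}
For fixed $T$ and $N$ the number of cells is bounded. The labels of round $s$ are independent given $a$ and $\cF_s$. By Chebyshev's inequality and induction over the rounds, the proportion of indices $i$ with $a^c_i=x$ and labels $\ell_0,\ldots,\ell_s$ is therefore
\begin{equation}
\label{counts}
\pi_c(x)\prod_{u=0}^sw_{c,u}(\ell_u\mid x)+o_P(1).
\end{equation}
The matrix $\widehat Q_c^{(s+1)}$ is the sum over all cells of $qq^T/\sum_xq_x$, where $q$ is the vector of counts divided by~$d$. This expression is continuous in $q\geq0$, with value zero at $q=0$. Thus $\widehat Q_c^{(s+1)}=\widetilde Q+o_P(1)$, where $\widetilde Q$ is the second moment matrix of the posterior probabilities under the joint law in (\ref{counts}), the $w_{c,u}$ being regarded as fixed.

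In this auxiliary experiment a regime $\xi\sim\pi_c$ produces $s+1$ conditionally independent Gaussian vectors and their labels. By (\ref{gram}), the Gaussian vectors alone give the matrix $\Psi=\Psi_c(\Gamma_c(\widehat Q^{(s)}))$. Sufficiency of the labels implies $\widetilde Q\succeq\Psi$. The two Bayes risks for estimating $e_\xi$ are $1-\tr\widetilde Q$ and $1-\tr\Psi$. The loss of any probability vector is at most~$2$, and the labels agree with functions of the Gaussian vectors except with probability $O(T/N)$. Hence $\tr(\widetilde Q-\Psi)=O(T/N)$, and
\[
\widehat Q_c^{(s+1)}\,=\,\Psi_c\big(\Gamma_c(\widehat Q^{(s)})\big)+O(T/N)+o_P(1).
\]
Since $\widehat Q^{(0)}\to Q^{(0)}$, (\ref{track}) follows by continuity and induction.

\medskip\noindent
\emph{3) The noise.}
We use the Gaussian conditioning argument of \citet{Bol14} and \citet{BM11} in reverse, to assemble a noise from its projections. Enumerate the pairs $(c,s)$, round by round, as $j=1,\ldots,kT$. The projections $V_j$ commute, because the partitions are nested. Put
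\[
H_0=I,\qquad H_j=H_{j-1}(I-V_j),\qquad H=H_{kT}=\prod_c(I-V_{c,T-1}).
\]
Let $\zeta$ be a random vector whose conditional law, given $a$ and everything drawn so far, is $\cF_T$-measurable and belongs to $\cN_p(1)$. Define
\begin{equation}
\label{noise}
\varepsilon\,=\,\sum_{j=1}^{kT}(H_{j-1}-H_j)\,G_j+H\zeta .
\end{equation}

Suppose for a moment that $\zeta$ is conditionally $N(0,I_n)$. The projection $H_j$ is determined before $G_j$ is drawn. Backward induction then shows that $\sum_{j'\geq j}(H_{j'-1}-H_{j'})G_{j'}+H\zeta$ has law $N(0,H_{j-1})$, given $a$ and everything drawn before~$G_j$. In particular $\varepsilon\sim N(0,I_n)$ given~$a$. For general $\zeta$, the conditional expectation of a polynomial of degree at most $p$ in $\varepsilon$, given $a$ and everything drawn before $\zeta$, is the same as in this Gaussian case. So the law of $\varepsilon$ given $a$ belongs to $\cN_p(1)$.

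If $j$ stands for $(c,s)$, then $H_{j-1}V_{c,s-1}=0$, and hence $H_{j-1}-H_j=H_{j-1}(V_{c,s}-V_{c,s-1})$. Consequently
\begin{equation}
\label{data}
Y\,=\,m_a+\varepsilon\,=\,\sum_{j=1}^{kT}H_{j-1}Z_j+H(Hm_a+\zeta).
\end{equation}
Thus the data are measurable with respect to $\cF_T$ and $Hm_a+\zeta$.

\medskip\noindent
\emph{4) The cumulants of the remaining signal.}
In this step we condition on $\cF_T$. Constants depend only on $p$, $k$, $\cA$ and $K$; in particular they do not depend on $T$ or~$N$. Let $\eta^2=\sum_c\tr(\widehat Q_c^{(T)}-\widehat Q_c^{(T-1)})\leq k$. We claim that
\begin{equation}
\label{small}
\|\kappa_r(Hm_a)\|\,=\,O(\eta+d^{-1/2}),\qquad 2\leq r\leq p .
\end{equation}
For $J\subseteq\{1,\ldots,k\}$ put $A_c^J=(I-U_{c,T-1})A_c$ if $c\in J$, and $A_c^J=U_{c,T-1}A_c$ otherwise. Then
\[
Hm_a\,=\,d^{-(k-1)/2}\sum_{|J|\geq2}\Big(\bigotimes_cA_c^J\Big)K .
\]
Contraction with $K$ is a linear map of norm~$|K|$. It is therefore enough to fix sets $J_1,\ldots,J_r$ with at least two elements each, and to bound the joint cumulant tensor of $\bigotimes_cA_c^{J_1},\ldots,\bigotimes_cA_c^{J_r}$ by $O\big(d^{(k-1)r/2}(\eta+d^{-1/2})\big)$.

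By the product formula for cumulants \citep[Theorem~2.3.2]{Bri81} and the independence of the $A_c$, this tensor equals
\begin{equation}
\label{LS}
\sum_{\mathcal B_1,\ldots,\mathcal B_k}\ \bigotimes_{c=1}^k\ \bigotimes_{\beta\in\mathcal B_c}\cum\big(A_c^{J_v}\colon v\in\beta\big),
\end{equation}
with the indices put in their original order. The sum is over those $k$-tuples of partitions of $\{1,\ldots,r\}$ for which the following graph is connected: its vertices are the $r$ elements and the $B=\sum_c|\mathcal B_c|$ blocks, and each element is joined to the $k$ blocks containing it. This graph has $kr$ edges. Hence $B\leq(k-1)r+1$, with equality only for a tree.

Fix a nonempty proper subset $S$ of $\{1,\ldots,r\}$ and one term of (\ref{LS}). Its norm $\|\cdot\|_S$ is a product over the blocks. By ($*$), different cells are independent and each is arranged uniformly at random. Lemma~\ref{L7.3} and (\ref{schur}) give $\|\kappa_j(A_c)\|=O(1)$ and $|\kappa_j(A_c)|=O(\sqrt d)$ for $2\leq j\leq p$, and clearly $|\kappa_1(A_c)|\leq\sqrt d$. Applying projections to the arguments does not increase these norms. So a block that meets both $S$ and its complement contributes $O(1)$, and any other block contributes $O(\sqrt d)$. By connectedness there is a block of the first kind. The term is therefore $O(d^{(B-1)/2})$. This suffices unless the graph is a tree.

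If it is a tree, delete the singleton blocks, which are leaves. The remaining tree has a leaf. This leaf is an element $v$, because all remaining blocks have degree at least two. Thus $\{v\}$ is a block of $k-1$ of the partitions. Since $|J_v|\geq2$, one of them has $c\in J_v$. The contribution of this block is
\[
\big|E[(I-U_{c,T-1})A_c\mid\cF_T]\big|\,=\,\big|(U_{c,T}-U_{c,T-1})A_c\big|\,\leq\,\eta\sqrt d .
\]
The term is then $O(\eta\,d^{(k-1)r/2})$, and (\ref{small}) is proved.

\medskip\noindent
\emph{5) Conclusion.}
Choose $\zeta$ by Proposition~\ref{P3.1}, applied with $\sigma=1$ to the conditional law of $Hm_a$ given~$\cF_T$. Only finitely many such laws occur, so the choice is measurable. Apply the proposition to each $f=m_a(t)$. By (\ref{data}) and (\ref{small}), every estimator satisfies
\[
\frac1d\,E\big[|\widehat m-m_a|^2\,\big|\,\cF_T\big]\,\geq\,\Big(1-C'(\eta+d^{-1/2})^{2/p}\Big)_+\;\frac1d\sum_t\var\big(m_a(t)\mid\cF_T\big),
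\]
where $C'$ does not depend on $d$, $N$ or~$T$. By ($*$),
\[
\frac1d\sum_t\var\big(m_a(t)\mid\cF_T\big)\,=\,\Big\langle K,\Big(\bigotimes_c\Diag(\pi_{c,d})-\bigotimes_c\widehat Q_c^{(T)}\Big)K\Big\rangle .
\]
Take expectations, and let $d\to\infty$ and then $N\to\infty$. With $\eta_T^2=\sum_c\tr(Q_c^{(T)}-Q_c^{(T-1)})$, (\ref{track}) yields
\[
\liminf_{d\to\infty}R_d(p,0)\,\geq\,\big(1-C'\eta_T^{2/p}\big)_+\Big\langle K,\Big(\bigotimes_c\Diag(\pi_c)-\bigotimes_cQ_c^{(T)}\Big)K\Big\rangle .
\]
As $T\to\infty$ we have $\eta_T\to0$, and the right-hand side tends to~$R^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4.2}]
\emph{1) Gaussian errors.}
Let $\varepsilon\sim N(0,I_n)$ and fix the polynomials $\phi_{c,s}$. For a box $\Lambda$ put
\[
\widehat M_c^{(s)}\,=\,\frac1d\sum_{i\in I_c}h^\Lambda_{c,i,s}\,e_{a_i^c}^T,\qquad
\widehat S_c^{(s)}\,=\,\frac1d\sum_{i\in I_c}h^\Lambda_{c,i,s}\,(h^\Lambda_{c,i,s})^T .
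\]
Define $M_c^{(0)}=S_c^{(0)}=\pi_c\pi_c^T$ and
\begin{equation}
\label{polySE}
M_c^{(s+1)}=E\big[\phi_{c,s}(y)\,e_\xi^T\big],\qquad S_c^{(s+1)}=E\big[\phi_{c,s}(y)\,\phi_{c,s}(y)^T\big],
\end{equation}
where $\xi\sim\pi_c$ and $y\sim N\big(\Gamma_c(M^{(s)})e_\xi,\Gamma_c(S^{(s)})\big)$ given~$\xi$. We prove three statements by induction on~$s$. They hold uniformly in $a\in\Theta_d$, in the indices, and in all boxes obtained by removing at most any fixed number of slices.
\begin{itemize}
\item[(a)] Every moment of $h^\Lambda_{c,i,s}$ is bounded.
\item[(b)] Removing one further slice, other than $(c,i)$, changes $h^\Lambda_{c,i,s}$ by $o(1)$ in every $L^q$, $q<\infty$.
\item[(c)] $\widehat M_c^{(s)}\to M_c^{(s)}$ and $\widehat S_c^{(s)}\to S_c^{(s)}$ in every $L^q$, $q<\infty$.
\end{itemize}
For $s=0$ they follow from {\bf (A1)}. Assume them for~$s$. The weights in (\ref{cavity}) are independent of the slice $(c,i)$. Given the observations outside this slice,
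\begin{equation}
\label{condnormal}
y^\Lambda_{c,i,s}\,\sim\,N\big(\Gamma_c(\widehat M^{(s)})\,e_{a_i^c},\ \Gamma_c(\widehat S^{(s)})\big),
\end{equation}
where the matrices are computed on $\Lambda-(c,i)$. This gives (a) for $s+1$.

Removing a further slice changes $y^\Lambda_{c,i,s}$ by $d^{-(k-1)/2}\sum_tY_t\delta_t$. Here $t$ runs over the slice $(c,i)$, and the $\delta_t$ are independent of that slice. The second moment of the change is $O\big(d^{-(k-1)}\sum_tE|\delta_t|^2\big)$. At most $d^{k-2}$ of the points $t$ lie in the removed slice, and for them $E|\delta_t|^2=O(1)$. For the others $E|\delta_t|^2=o(1)$ by (a) and (b). So the change tends to zero in $L^2$. Since all moments are bounded, (b) follows for $s+1$.

For $i\neq i'$, the same estimate allows us to compute the weights of both $y^\Lambda_{c,i,s}$ and $y^\Lambda_{c,i',s}$ on the box with both slices removed. The two vectors are then conditionally independent, with laws (\ref{condnormal}) whose parameters converge by~(c). Hence the entries of $\widehat M_c^{(s+1)}$ and $\widehat S_c^{(s+1)}$ have means converging to (\ref{polySE}) and variances tending to zero. With (a), this gives (c) for $s+1$.

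By (\ref{estimator}) and (c), uniformly in $a$,
\begin{equation}
\label{gaussrisk}
\frac1d\,E|\widehat m-m_a|^2\,\longrightarrow\,\Big\langle K,\Big(\bigotimes_cS_c^{(T)}-2\bigotimes_cM_c^{(T)}+\bigotimes_c\Diag(\pi_c)\Big)K\Big\rangle .
\end{equation}

\medskip\noindent
\emph{2) Choice of the polynomials.}
We claim that, for each $s$, the polynomials of the first $s$ rounds can be chosen so that $(M^{(s)},S^{(s)})$ is arbitrarily close to $(Q^{(s)},Q^{(s)})$. This is trivial for $s=0$. If the input of (\ref{polySE}) is $(Q^{(s)},Q^{(s)})$ and $\phi_{c,s}$ is replaced by $\varphi_c(\,\cdot\,;\Gamma_c(Q^{(s)}))$, the output is $(Q^{(s+1)},Q^{(s+1)})$. Polynomials are dense in $L^2$ of a finite Gaussian mixture, so polynomials $\phi_{c,s}$ give an output as close to this as we wish. Once they are fixed, the output of (\ref{polySE}) is continuous in the input. The induction hypothesis then provides the earlier polynomials. Choosing first $T$ and then the polynomials, we make the limit in (\ref{gaussrisk}) at most $R^*+\delta$.

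\medskip\noindent
\emph{3) General errors.}
We compare moments in the spirit of \citet{BLM15}, who treated independent entries. Put $L=d^{k-1}$. A \emph{tree sum of length} $l$ is an expression
\[
L^{-l/2}\sum_{(t_1,\ldots,t_l)\in\Phi}Y_{t_1}\cdots Y_{t_l},
\]
where $\Phi$ is a non-random set in which, for each $j$ and given $t_1,\ldots,t_{j-1}$, at most $L$ values of $t_j$ occur. The tree sum of length zero is~$1$. A product of tree sums is a tree sum. So is $L^{-1/2}\sum_tY_t\Sigma_t$, if $t$ runs over part of a slice and the $\Sigma_t$ are tree sums of equal length.

By induction, each coordinate of $h^\Lambda_{c,i,s}$ is a linear combination of tree sums whose number, lengths and coefficients do not depend on $d$, $i$ or~$\Lambda$. Now
\[
\frac1d\,|\widehat m-m_a|^2\,=\,\frac1n\sum_{t=1}^n\Big(\Big\langle K,\bigotimes_ch^\Lambda_{c,i_c,T}\Big\rangle-K(a^1_{i_1},\ldots,a^k_{i_k})\Big)^2 .
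\]
Each summand is a combination of boundedly many tree sums, with bounded coefficients and bounded lengths. Let $p\geq2$ be a bound for the lengths.

Expand $E[Y_{t_1}\cdots Y_{t_l}]$ as a sum, over partitions of $\{1,\ldots,l\}$, of products of cumulants. Under {\bf (A2)}, partitions into singletons and pairs give the same terms as under Gaussian errors. All other partitions give zero under Gaussian errors. Fix one of them, order its blocks by their smallest elements, take absolute values, and sum over the time points block by block, beginning with the last block.

Given the earlier blocks, the first time point of a block takes at most $L$ values. For a block of size $r\geq2$, the unrestricted sum over its other time points is at most $\max(1,C)$. Together with its share $L^{-r/2}$ of the normalization, the block contributes $O(L^{1-r/2})$. A singleton contributes $O(1)$, since $|EY_t|=O(L^{-1/2})$. Some block has size at least three, so the total is $O(L^{-1/2})$. The risk under {\bf (A2)} therefore differs from the Gaussian risk by $O(L^{-1/2})$, uniformly in $a$ and in the error distribution.
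\end{proof}

\section{Some auxiliary results}
\label{S7}

The first lemma completes a random vector to one with Gaussian moments. Matching moments by a polynomial of a normal variable is a classical idea; see \citet{Fle78}. The norm bound for diagrams in the proof follows the input-output method of \citet{MS12}.

\begin{lem}
\label{L7.1}
Let $Z$ be a random vector in $\R^n$ with finite moments of order $p\geq2$. If $\sigma>0$ and $\sigma^2\geq18\,p^3\,\tau_p(Z)^2$, then there is a random vector $W$, independent of $Z$, with $Z+W\in\cN_p(\sigma)$.
\end{lem}

\begin{proof}
We may assume that $\sigma=1$ and $EZ=0$. Put $\delta=(18p^3)^{-1/2}$. Let $\mathcal K$ be the compact convex set of tuples $F=(F_2,\ldots,F_p)$ of symmetric tensors $F_r\in(\R^n)^{\otimes r}$ with $\|F_r\|\leq\delta^r$. For $F\in\mathcal K$ and $G\sim N(0,I_n)$ define the centred vector
\[
W_i\,=\,G_i+\sum_{l=1}^{p-1}\ \sum_{j_1,\ldots,j_l}F_{l+1}(i,j_1,\ldots,j_l)\,:\!G_{j_1}\cdots G_{j_l}\!:\,,
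\]
where the colons denote Wick products.

By the diagram formula for cumulants of Wick products \citep[Chapter~7]{PT11}, $\kappa_r(W)$ is a sum over the following diagrams on the vertices $1,\ldots,r$. Each vertex has one free index. It is either \emph{plain}, with the identity matrix and one leg, or \emph{marked}, with a tensor $F_{l+1}$ and $l$ legs. The legs are matched in pairs, no two legs of the same vertex are matched, and the resulting graph is connected. The value of a diagram is obtained by contracting matched legs.

We first show that the norm $\|\cdot\|$ of this value is at most the product of the norms of the vertex tensors. Fix a nonempty proper set $S$ of vertices. List the vertices of $S$ by decreasing graph distance from $S^c$, followed by those of $S^c$ by increasing distance from~$S$. Every vertex of $S$ then has a later neighbour, and every vertex of $S^c$ has an earlier one. Regard legs matched to earlier vertices, and free indices in $S$, as inputs. Regard all other indices as outputs. Every vertex has at least one input and one output. The value of the diagram, as a map from the indices in $S$ to those in $S^c$, is the composition of the vertex maps in the listed order, each tensored with an identity. This proves the bound.

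Now let $2\leq r\leq p$. A diagram without marked vertices exists only for $r=2$, and its value is~$I$. There are $r\cdot(r-1)!$ diagrams with one marked vertex, each with value~$F_r$. Thus
\[
\kappa_r(W)\,=\,I\,\mathbf 1_{\{r=2\}}+r!\,\big(F_r+\mathcal R_r(F)\big),
\]
where $r!\,\mathcal R_r(F)$ collects the diagrams with $m\geq2$ marked vertices. The tensor $\mathcal R_r(F)$ is symmetric and continuous in~$F$.

In such a diagram every plain vertex is attached to a marked one. Let $h\geq m-1$ be the number of edges between marked vertices. The marked vertices have $L=r-m+2h$ legs in total, so the norm of the diagram is at most $\delta^{L+m}=\delta^{r+2h}$. For given $m$ and $h$, we choose the marked vertices, their numbers of legs and the matching. The number of diagrams is thus at most
\[
\binom rm\,p^{m-1}\,\frac{L!}{2^hh!}\,\leq\,r!\,\frac{p^{m-1}}{m!}\,\frac{L^{2h}}{2^hh!}.
\]
If such a diagram exists, then $L\leq mp\leq\min(2hp,p^2)$ and $L\leq p+2h$. Hence $L^2\leq Lp+2hL\leq4hp^2$, and $L^{2h}/(2^hh!)\leq(6p^2)^h$. Since $\sum_{m=2}^{h+1}p^{m-1}/m!\leq p^h$, we obtain
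\[
\|\mathcal R_r(F)\|\,\leq\,\delta^r\sum_{h\geq1}(6p^3\delta^2)^h\,=\,\delta^r/2 .
\]
By assumption, $\|\kappa_r(Z)\|/r!\leq\delta^r/2$. So $F\mapsto\big(-\kappa_r(Z)/r!-\mathcal R_r(F)\big)_{2\leq r\leq p}$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point. For the corresponding $W$, taken independent of $Z$, we have $\kappa_r(Z+W)=I\,\mathbf 1_{\{r=2\}}$ for $2\leq r\leq p$.
\end{proof}

\begin{lem}
\label{L7.2}
If $X$ has finite moments of all orders and $b$ is defined by (\ref{defb}), then $\tau_{D+1}(X)\leq b$.
\end{lem}

\begin{proof}
Let $B_{jl}=E[P_j(X)P_l(X)^T]$, with the tensors regarded as vectors. For $1\leq j,l\leq D$, the Cauchy--Schwarz inequality bounds its operator norm by $b^{j+l}$. By (\ref{appell}),
\[
\frac{\mathfrak m(u+v)}{\mathfrak m(u)\,\mathfrak m(v)}\,=\,1+\sum_{j,l\geq1}\langle u^{\otimes j},B_{jl}\,v^{\otimes l}\rangle .
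\]
Take logarithms and compare the terms of degree $j\geq1$ in $u$ and $l\geq1$ in $v$, where $r=j+l\leq D+1$. The tensors $u^{\otimes j}$ span the symmetric tensors of order~$j$. So, as a bilinear form on symmetric tensors of orders $j$ and $l$,
\[
\frac{\kappa_r(X)}{j!\,l!}\,=\,\sum_{h\geq1}\frac{(-1)^{h-1}}h\sum B_{j_1l_1}\otimes\cdots\otimes B_{j_hl_h}.
\]
The inner sum is over positive integers with $j_1+\cdots+j_h=j$ and $l_1+\cdots+l_h=l$. Since $\kappa_r(X)$ is symmetric, it follows for $|S|=j$ that
\[
\frac{\|\kappa_r(X)\|_S}{j!\,l!}\,\leq\,b^r\sum_{h\geq1}\frac1h\binom{j-1}{h-1}\binom{l-1}{h-1}\,=\,\frac{b^r}j\binom{r-1}l\,=\,\frac{(r-1)!}{j!\,l!}\,b^r ,
\]
where we used Vandermonde's identity.
\end{proof}

The next lemma shows that sampling without replacement has summable cumulants. Finer bounds of this kind are due to \citet{Fer13}.

\begin{lem}
\label{L7.3}
Let $(\xi_1,\ldots,\xi_N)$ be a uniformly random rearrangement of a fixed list, and let $f_1,\ldots,f_r$ be functions bounded by one in absolute value. If $i_1,\ldots,i_r$ take $\nu$ distinct values, then
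\[
\big|\cum\big(f_1(\xi_{i_1}),\ldots,f_r(\xi_{i_r})\big)\big|\,\leq\,C_r\,N^{1-\nu},
\]
where $C_r$ depends only on~$r$. In particular, the sum of the left-hand side over $i_2,\ldots,i_r$ is bounded by a constant depending only on~$r$.
\end{lem}

\begin{proof}
We use induction on $r$; the case $r=1$ is clear. Write $u_v=f_v(\xi_{i_v})$. Suppose first that two indices coincide, say $i_1=i_2$. By the product formula,
\[
\cum(u_1,\ldots,u_r)\,=\,\cum(u_1u_2,u_3,\ldots,u_r)-\sum_{J}\cum\big(u_1,(u_v)_{v\in J}\big)\cum\big(u_2,(u_v)_{v\in J^c}\big),
\]
where $J$ runs over the subsets of $\{3,\ldots,r\}$ and $J^c$ is the complement in this set. All cumulants on the right have order less than~$r$. The numbers of distinct indices in the two factors of a product add up to at least $\nu+1$. So every term is $O(N^{1-\nu})$.

Suppose now that all indices are distinct. Since $\sum_if_1(\xi_i)$ is constant, the sum of the cumulants over all values of $i_1$ vanishes. By exchangeability, $N-r+1\geq N/r$ of the summands equal the cumulant in question. The other $r-1$ are $O(N^{2-r})$ by the first case. This gives the bound $O(N^{1-r})$.

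For the last assertion, note that for given $i_1$ there are $O(N^{\nu-1})$ tuples with $\nu$ distinct values.
\end{proof}

The final lemma replaces a Gaussian observation by a finitely-valued one that is slightly more informative. In coding theory such a step is called upgrading a channel; see \citet{TV13}.

\begin{lem}
\label{L7.4}
Let $\mu_x$, $x\in\cA$, be vectors of length at most $R$ in a Euclidean space, let $Z\sim N(\mu_x,I)$, and let $N\geq1$ be an integer. Given $(x,Z)$, one can draw a label $\ell$ from a finite set that depends only on $N$ and $\cA$, such that
\begin{itemize}
\item[(i)] $\ell$ is sufficient for $x$ when $(Z,\ell)$ is observed,
\item[(ii)] for every $x$, with probability at least $1-(1+e^{R^2})/N$, the label equals a function of $Z$ that does not depend on~$x$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\lambda_x(z)=\exp(\langle\mu_x,z\rangle-|\mu_x|^2/2)$ and $\underline\lambda_x(z)=\min\{N,\lfloor N\lambda_x(z)\rfloor/N\}$. With probability $\underline\lambda_x(Z)/\lambda_x(Z)$, let $\ell$ be the vector $\underline\lambda(Z)=(\underline\lambda_{x'}(Z))_{x'\in\cA}$. Otherwise let $\ell$ be the symbol~$x$.

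Consider the density of $(Z,\ell)$ with respect to the product of $N(0,I)$ and counting measure. It is $\ell_x\mathbf 1_{\{\underline\lambda(z)=\ell\}}$ if $\ell$ is a vector, and $\mathbf 1_{\{x=\ell\}}(\lambda_\ell(z)-\underline\lambda_\ell(z))$ if $\ell$ is a symbol. The factorization criterion gives~(i). With $E_0$ denoting expectation under $N(0,I)$, the probability of a symbol is
\[
E_0\big[\lambda_x-\underline\lambda_x\big]\,\leq\,\frac1N+\frac{E_0\lambda_x^2}N\,\leq\,\frac{1+e^{R^2}}N ,
\]
which gives~(ii).
\end{proof}

\end{document}
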